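\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,array,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\barA}{\bar A}
\newcommand{\barb}{\bar b}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\dto}{\Rightarrow}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Functional Limit Theorems for Constant-Stepsize
Temporal-Difference Learning under Markovian Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

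\begin{document}
\maketitle

\begin{abstract}
Self-normalized inference for constant-stepsize temporal-difference (TD)
learning rests on functional central limit theorems for partial sums of the
iterates. Zeng, Zhang, and Shao established these theorems under Markovian
sampling, for fixed and horizon-indexed stepsizes and with Richardson--Romberg
extrapolation. We derive all of them from one algebraic identity and one
mean-square estimate. The identity writes the TD update as an affine drift with
constant coefficients, a martingale difference, and a telescoping term, with no
remainder. It also gives a formula for the stationary mean, and hence the bias
expansion to every order. The proof uses only second moments, Doob's inequality,
and the invariance principle for stationary martingale differences. It covers
the whole original stepsize range. In the horizon-indexed regime, it weakens the
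condition $n^{1-2/p}\alpha_n\to\infty$ to $n\alpha_n\to\infty$, which is
necessary whenever the limit is nonzero.
\end{abstract}

\begin{quote}\small\noindent\textbf{Keywords:}
temporal-difference learning, functional central limit theorem, Poisson
equation, martingale decomposition, Richardson--Romberg extrapolation
\end{quote}

\section{Introduction}

\subsection{Overview and Proof Strategy}

Linear TD learning evaluates a policy by updating a parameter along one Markov
trajectory. With a constant stepsize $\alpha$, the iterates fluctuate around a
stationary mean $\theta_\alpha$, which generally differs from the projected
Bellman solution $\theta^*$. Richardson--Romberg (RR) extrapolation reduces the
difference by combining several stepsizes.

\citet{ZZS}, hereafter ZZS, prove three functional central limit theorems
(FCLTs) in this setting. Their Theorem~4 treats one recursion at a fixed
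stepsize, and their Theorem~5 treats all RR levels jointly. Their Theorem~7 lets
the stepsize shrink with the horizon and is centered at $\theta^*$. This paper
gives a short proof of all three.

The obstacle is that the TD update $b_t-A_t\theta_{t-1}$ multiplies a function
of the Markov chain by an iterate that depends on the chain's entire past. One
can solve the Poisson equation of the data chain with the iterate held fixed.
Because the iterate moves, this leaves a remainder of order $\alpha$ at every
step. The remainder causes the stationary bias, and at a fixed stepsize it also
changes the limiting covariance, so it cannot be discarded.

For a linear recursion, however, the remainder is a matrix multiple of the
update itself. We therefore multiply the update by a matrix weight
$H_\alpha(Y_t)$ before solving the Poisson equation. The weight is chosen so
that the weighted update and its remainder add up to the original update. A
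geometric series provides such a weight, and the result is the exact identity
\begin{equation}
  b_t-A_t\theta_{t-1}
  =\barb_\alpha-\barA_\alpha\theta_{t-1}+D_t+g_{t-1}-g_t .
  \label{eq:exact}
\end{equation}
Here $\barA_\alpha$ and $\barb_\alpha$ are deterministic power series in
$\alpha$, $D_t$ is a martingale difference, and $g_t$ is affine in $\theta_t$.
Taking expectations in \eqref{eq:exact} gives the stationary mean. Summing it
gives the FCLTs.

\subsection{Contributions}

The argument simplifies the theory in three places.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item A single one-step Lyapunov inequality gives both forgetting of the initial
value and the $O(\sqrt\alpha)$ stationary error (Theorem~\ref{thm:stability}).
No blocks or higher moments are used.
\item Identity \eqref{eq:exact} (Proposition~\ref{prop:exact}) gives both the RR
bias bound and the joint fixed-stepsize FCLT (Corollary~\ref{cor:bias};
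Theorem~\ref{thm:fixed}). No estimate of the serial dependence of the iterates
is needed.
\item The same identity gives the horizon-indexed FCLT under a weaker rate
condition (Theorem~\ref{thm:horizon}). The multiplicative noise is already in
martingale form, so Doob's inequality controls it.
\end{enumerate}

\subsection{Relation to Existing Work}

The three FCLTs are due to ZZS, and we know of no other proof of them in this
generality. Table~\ref{tab:comparison} compares the two arguments. Our account
of their proof follows their main text; we have not consulted their separate
online appendix.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.24\linewidth}
                  >{\raggedright\arraybackslash}p{0.40\linewidth}
                  >{\raggedright\arraybackslash}p{0.29\linewidth}@{}}
\toprule
Step & ZZS & This paper\\
\midrule
Forgetting & $L^p$ block contraction, $p>2$ & One-step $L^2$ inequality\\
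Stationary error & Moment theorem of \citet{Durmus} & The same inequality\\
Martingale approximation & Augmented chain, finite-memory approximation,
projective summability & Sum of \eqref{eq:exact}\\
RR bias & Expansion of \citet{HuoBias} & Expectation of \eqref{eq:exact}\\
Multiplicative noise & Projective maximal bound & Doob's inequality\\
Boundary term & $L^p$ maximal bound & Summation by parts\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\end{table}

Several of our tools are classical. Martingale approximation of stationary sums
goes back to \citet{Gordin}, and summing a recursion to study its averages is
standard in the theory of iterate averaging \citep{PJ}. The decomposition with
the iterate held fixed is due to \citet{MP}. Our stability proof is an instance
of the perturbed Lyapunov method \citep{KH,KY}. Mean-square bounds of the same
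kind are well known; see \citet{SY} and, for a proof by the Poisson equation,
\citet{APM}. The stationary solution is built by backward iteration
\citep{DF}, as it is in ZZS.

The closest precedent for \eqref{eq:exact} is \citet[Lemma~2.5]{LKM}. For linear
recursions, they apply the M\'etivier--Priouret decomposition a second time, to
its own remainder, which leaves a remainder of higher order. Our weight amounts
to repeating that step indefinitely and summing the results. The power series
for the bias is due to \citet{HuoBias}, who derive it from stationarity
equations involving the time-reversed kernel. Our equation for $H_\alpha$ can be
viewed as a forward-time counterpart that yields a pathwise identity.
\citet{LNS} give another approach to the leading bias term.

Among related limit theorems, \citet{HuoCLT} prove a central limit theorem for
the averaged iterates under Markov sampling. With independent data, \citet{XZ}
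obtain a fixed-stepsize FCLT, and \citet{KW} obtain horizon-indexed FCLTs for
stochastic gradient descent with burn-in or RR extrapolation.

Sections~\ref{sec:setup} and~\ref{sec:assumptions} fix the notation and
assumptions. Sections~\ref{sec:fixed} and~\ref{sec:horizon} state the results
for the two regimes, and Section~\ref{sec:discussion} discusses their scope.
Appendix~\ref{app:steps} compares the stepsize thresholds.
Appendices~\ref{app:fixed} and~\ref{app:horizon} contain all proofs.

\section{Linear TD Recursions and Their Targets}
\label{sec:setup}

\subsection{The Recursion}

Let $\{Y_t\}_{t\in\mathbb Z}$ be a stationary Markov chain, with kernel $P$ and
marginal law $\mu$, and put $\F_t=\sigma(Y_s:s\le t)$. Given maps $A$ and $b$
with values in $\R^{d\times d}$ and $\R^d$, write $A_t=A(Y_t)$ and $b_t=b(Y_t)$.
The recursion with stepsize $\alpha$ is
\begin{equation}
  \theta_t=\theta_{t-1}+\alpha(b_t-A_t\theta_{t-1}).
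  \label{eq:td}
\end{equation}
For TD(0) with features $\varphi$ and discount factor $\gamma$, the state
$y=(s,r,s')$ is a transition,
$A(y)=\varphi(s)\{\varphi(s)-\gamma\varphi(s')\}^\top$, and $b(y)=r\varphi(s)$.
We do not use this special form. Set
\[
  \barA=\mu A,\qquad \barb=\mu b,\qquad
  \theta^*=\barA^{-1}\barb,\qquad \xi=b-A\theta^*,
\]
where $\mu f=\int f\,d\mu$. Thus $\mu\xi=0$.

\subsection{Stationary Targets and Extrapolation}

We write $\theta_t^{\alpha,\circ}$ for the stationary solution of \eqref{eq:td},
constructed in Theorem~\ref{thm:stability}, and $\theta_\alpha$ for its mean. An
RR design of order $q\ge0$ consists of fixed nodes $a_1,\dots,a_L>0$ and real
weights $w_1,\dots,w_L$ with
\begin{equation}
  \sum_{\ell}w_\ell=1,\qquad
  \sum_{\ell}w_\ell a_\ell^j=0\quad(1\le j\le q).
  \label{eq:rr}
\end{equation}
Level $\ell$ runs \eqref{eq:td} with stepsize $a_\ell\alpha$, and all levels
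share the data. The stationary RR iterate and its mean are
\[
  \vartheta_t^{\alpha,\circ}=\sum_\ell w_\ell\theta_t^{a_\ell\alpha,\circ},
  \qquad
  \theta_{\RR,\alpha}=\sum_\ell w_\ell\theta_{a_\ell\alpha}.
\]

\section{Assumptions and Basic Tools}
\label{sec:assumptions}

The following two assumptions are in force throughout. Both are made by ZZS.

\begin{assumption}[Uniform ergodicity and bounded updates]
\label{ass:markov}
The maps $A$ and $b$ are bounded and measurable. There are $C_0<\infty$ and
$\rho\in(0,1)$ such that $|P^kf(y)-\mu f|\le C_0\rho^k$ for all $y$, all
$k\ge0$, and all measurable $f$ with values in $[-1,1]$.
\end{assumption}

\begin{assumption}[Mean stability]
All eigenvalues of $\barA$ have positive real part.
\end{assumption}

Let $Q\succ0$ solve $\barA^\top Q+Q\barA=I$. We use the inner product
$\ip uv=u^\top Qv$ and write $|\cdot|$ for its norm and the induced operator
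norm. Put $\norm f_\infty=\sup_y|f(y)|$ and $\norm X_2=(\E|X|^2)^{1/2}$, and
define
\[
  \lambda=\frac1{2\lambda_{\max}(Q)},\qquad
  K=\norm A_\infty,\qquad
  \tau=\frac{C_0\rho}{1-\rho},\qquad
  \bar\alpha=\frac{\lambda}{K^2\max\{2,4\tau\}}.
\]
Then $\ip u{\barA u}=u^\top u/2\ge\lambda|u|^2$, so $\lambda\le K$. Every
$\alpha\in(0,\bar\alpha]$ therefore satisfies
\begin{equation}
  \alpha K^2\le\frac\lambda2,\qquad
  \alpha\tau K^2\le\frac\lambda4,\qquad
  \alpha K\le\frac12,\qquad
  \alpha\tau K\le\frac14 .
  \label{eq:small}
\end{equation}
Appendix~\ref{app:steps} shows that $\bar\alpha$ is at least the threshold
$\alpha_{\mathrm{stab},p}$ of ZZS for every $p>2$. Constants $c,C>0$ may change
from line to line. They do not depend on the stepsize, the time, or the horizon.

For a bounded vector- or matrix-valued function $f$, define
\begin{equation}
  \U f=\sum_{k\ge1}(P^kf-\mu f),\qquad
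  \Delta_tf=f(Y_t)-\mu f+\U f(Y_t)-\U f(Y_{t-1}).
  \label{eq:U}
\end{equation}
Applying Assumption~\ref{ass:markov} to linear functionals of $f$, and shifting
the series by one term, gives
\begin{equation}
  \norm{\U f}_\infty\le\tau\norm f_\infty,\qquad
  P(f+\U f)=\mu f+\U f .
  \label{eq:poisson}
\end{equation}
Hence $\E[\Delta_tf\mid\F_{t-1}]=0$ and $|\Delta_tf|\le C\norm f_\infty$.

Weak convergence of processes is in the Skorokhod $J_1$ topology on $[0,1]$, and
$W$ is a standard Brownian motion of the appropriate dimension. We use two
textbook facts about square-integrable vector martingale differences $X_t$. The
first is Doob's inequality,
$\E\max_{k\le n}|\sum_{t=1}^kX_t|^2\le4\sum_{t=1}^n\E|X_t|^2$. The second is the
martingale FCLT: if $\{X_t\}$ is also stationary and ergodic, then
\begin{equation}
  n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}X_t
  \dto(\E X_1X_1^\top)^{1/2}W(r).
  \label{eq:mfclt}
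\end{equation}
This is the stationary case of \citet[Theorem~7.1.4]{EK}.
Assumption~\ref{ass:markov} makes $\{Y_t\}$ mixing, so every sequence of the
form $F(Y_t,Y_{t-1},\dots)$ is stationary and ergodic.

\section{Limit Theory at a Fixed Stepsize}
\label{sec:fixed}

We construct the stationary recursion, state the exact decomposition, and read
off the joint limit of the RR levels.

\subsection{Mean-Square Stability}

\begin{theorem}[Stability and the stationary solution]
\label{thm:stability}
Let $0<\alpha\le\bar\alpha$. Any two solutions of \eqref{eq:td} started at time
$s$ from square-integrable $\F_s$-measurable vectors satisfy, for $t\ge s$,
\begin{align}
  \norm{\theta_t-\theta^*}_2
  &\le Ce^{-c\alpha(t-s)}\norm{\theta_s-\theta^*}_2+C\sqrt\alpha,
  \label{eq:moment}\\
  \norm{\theta_t-\theta_t'}_2
  &\le Ce^{-c\alpha(t-s)}\norm{\theta_s-\theta_s'}_2 .
  \label{eq:forget}
\end{align}
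As $s\to-\infty$, the solution started from a deterministic $x$ converges in
$L^2$ to a solution $\theta_t^{\alpha,\circ}=F_\alpha(Y_t,Y_{t-1},\dots)$ that
does not depend on $x$. Moreover, for every solution with deterministic
$\theta_0$,
\begin{equation}
  \norm{\theta_t^{\alpha,\circ}-\theta^*}_2\le C\sqrt\alpha,
  \qquad
  \sum_{t\ge0}\norm{\theta_t-\theta_t^{\alpha,\circ}}_2
  \le\frac{C(1+|\theta_0|)}{\alpha}.
  \label{eq:stationary}
\end{equation}
\end{theorem}

ZZS define the stationary solution as the $L^p$ limit of the same sequence, so
the two definitions agree. This theorem supplies the only moment information
about the iterates that we need.

\subsection{The Exact Decomposition}

\begin{proposition}[Decomposition without remainder]
\label{prop:exact}
Let $0<\alpha\le\bar\alpha$. There is a unique bounded matrix-valued function
$H_\alpha$ such that
\begin{equation}
  H_\alpha+\alpha\,\U(H_\alpha A)=I .
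  \label{eq:H}
\end{equation}
Put $\barA_\alpha=\mu(H_\alpha A)$ and $\barb_\alpha=\mu(H_\alpha b)$. Every
solution of \eqref{eq:td} satisfies \eqref{eq:exact} with
\begin{equation}
  D_t=\Delta_t(H_\alpha b)-\Delta_t(H_\alpha A)\,\theta_{t-1},
  \qquad
  g_t=\U(H_\alpha b)(Y_t)-\U(H_\alpha A)(Y_t)\,\theta_t .
  \label{eq:Dg}
\end{equation}
In addition,
\begin{equation}
  \norm{H_\alpha-I}_\infty\le C\alpha,\qquad
  |I-\alpha\barA_\alpha|\le1-\alpha\lambda/3,
  \label{eq:contract}
\end{equation}
and in particular $\barA_\alpha$ is invertible.
\end{proposition}

Write $D_t^\alpha$ and $g_t^\alpha$ for the terms \eqref{eq:Dg} along the
stationary solution. Both are stationary and square integrable, and
$\E[D_t^\alpha\mid\F_{t-1}]=0$. The stationary update has mean zero, so
\eqref{eq:exact} determines the stationary mean.

\begin{corollary}[Stationary mean and RR bias]
\label{cor:bias}
For $0<\alpha\le\bar\alpha$, we have
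$\theta_\alpha=\barA_\alpha^{-1}\barb_\alpha$. For an RR design of order $q$,
$|\theta_{\RR,\alpha}-\theta^*|=O(\alpha^{q+1})$ as $\alpha\to0$.
\end{corollary}

Now set
\[
  x_t=\theta_t^{\alpha,\circ}-\theta_\alpha,\qquad
  N_k=\sum_{t=1}^kD_t^\alpha+g_0^\alpha-g_k^\alpha .
\]
By \eqref{eq:exact} and Corollary~\ref{cor:bias}, the TD recursion becomes a
recursion with a deterministic coefficient:
\begin{equation}
  x_t=(I-\alpha\barA_\alpha)x_{t-1}+\alpha(N_t-N_{t-1}).
  \label{eq:ar}
\end{equation}
Summing over $t=1,\dots,k$ and rearranging gives
\begin{equation}
  \sum_{t=1}^kx_t
  =\barA_\alpha^{-1}N_k+(I-\alpha^{-1}\barA_\alpha^{-1})(x_k-x_0).
  \label{eq:sum}
\end{equation}
The limits in both regimes come from these two formulas.

\subsection{The Joint RR Limit}

\begin{theorem}[Fixed-stepsize FCLT]
\label{thm:fixed}
Fix $\alpha>0$ with $a_\ell\alpha\le\bar\alpha$ for all $\ell$. Let
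$X_t\in\R^{Ld}$ stack the vectors $\barA_{a_\ell\alpha}^{-1}D_t^{a_\ell\alpha}$,
and put $\Omega_{\Theta,\alpha}=\E X_1X_1^\top$. Then
\[
  n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}
  \bigl(\theta_t^{a_\ell\alpha,\circ}-\theta_{a_\ell\alpha}\bigr)_{\ell=1}^L
  \dto\Omega_{\Theta,\alpha}^{1/2}W(r).
\]
With $B=(w_1I,\dots,w_LI)$, it follows that
\[
  n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}
  \bigl(\vartheta_t^{\alpha,\circ}-\theta_{\RR,\alpha}\bigr)
  \dto(B\Omega_{\Theta,\alpha}B^\top)^{1/2}W(r).
\]
The same limits hold when the levels start from arbitrary fixed deterministic
vectors.
\end{theorem}

This is Theorem~5 of ZZS. The case $L=1$, $a_1=1$ is their Theorem~4, except
that they express the covariance through an auxiliary chain. That chain is
$Z_t=(Y_t,\theta_{t-1}^{\alpha,\circ}-\theta^*)$, with kernel $P_\alpha$, and
their innovation is
\[
  \phi(Z_t)=\xi(Y_t)-(A_t-\barA)(\theta_{t-1}^{\alpha,\circ}-\theta^*)
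  -\barA(\theta_\alpha-\theta^*).
\]
The next statement recovers their formula. It is not used in any other proof.

\begin{proposition}[Agreement of the covariances]
\label{prop:cov}
For $0<\alpha\le\bar\alpha$, the equation $V-P_\alpha V=\phi$ has a solution
that is square integrable under the law of $Z_0$. Every such solution satisfies
\[
  V(Z_t)-P_\alpha V(Z_{t-1})=\barA\barA_\alpha^{-1}D_t^\alpha
  \quad\text{almost surely}.
\]
If $\Sigma_{\phi,\alpha}$ is the covariance of the left-hand side, the limiting
covariance for one recursion is therefore
$\barA^{-1}\Sigma_{\phi,\alpha}\barA^{-\top}$.
\end{proposition}

\section{Limit Theory for the Projected Bellman Solution}
\label{sec:horizon}

\subsection{The Horizon-Indexed FCLT}

Suppose now that a run of length $n$ uses the constant base stepsize $\alpha_n$,
where $\alpha_n\to0$. Then $H_{\alpha_n}\to I$, and the stationary iterate
approaches $\theta^*$. By \eqref{eq:Dg}, the martingale difference approaches
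$\Delta_t\xi$, so the relevant covariance is
\[
  \Omega_0=\barA^{-1}\,\E[(\Delta_1\xi)(\Delta_1\xi)^\top]\,\barA^{-\top}.
\]
This is the matrix $\Omega_0$ of ZZS, because $V_\xi=\xi+\U\xi$ solves
$V_\xi-PV_\xi=\xi$ and $\Delta_t\xi=V_\xi(Y_t)-PV_\xi(Y_{t-1})$.

\begin{theorem}[Horizon-indexed FCLT]
\label{thm:horizon}
Fix an RR design of order $q$. If $n\alpha_n\to\infty$ and
$\sqrt n\,\alpha_n^{q+1}\to0$, then
\begin{equation}
  n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}
  \bigl(\vartheta_t^{\alpha_n,\circ}-\theta^*\bigr)\dto\Omega_0^{1/2}W(r).
  \label{eq:horizon}
\end{equation}
If also $\sqrt n\,\alpha_n\to\infty$, the same limit holds when the levels start
from deterministic vectors that are bounded in $n$.
\end{theorem}

\subsection{The Rate Condition}

Theorem~7 of ZZS assumes $n^{1-2/p}\alpha_n\to\infty$ for some $p>2$, so it is
contained in Theorem~\ref{thm:horizon}. Since their $p$ may be taken large, the
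two results cover the same sequences $\alpha_n=n^{-\nu}$. Our stationary result
also covers sequences such as $\alpha_n=(\log n)/n$.

The condition $n\alpha_n\to\infty$ cannot be weakened when $\Omega_0\ne0$. By
\eqref{eq:stationary}, the left-hand side of \eqref{eq:horizon} has second
moment at most $Cr^2n\alpha_n$. If \eqref{eq:horizon} held with $n\alpha_n$
bounded along a subsequence, Fatou's lemma would give
$r\,\E|\Omega_0^{1/2}W(1)|^2=O(r^2)$ as $r\to0$. This forces $\Omega_0=0$.

\subsection{Self-Normalized Inference in Both Regimes}

The step from an FCLT to a pivotal statistic is standard \citep{KVB,Shao}. We
include it to recover Corollaries~6 and~8 of ZZS, and we prove it as they do.

\begin{corollary}[Pivotal limit]
\label{cor:sn}
Let $\vartheta_t$ be any of the RR sequences in Theorems~\ref{thm:fixed}
and~\ref{thm:horizon}, with center $\theta^\dagger$ and limiting covariance
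$\Omega$. Let $R\in\R^{d'\times d}$ satisfy $R\Omega R^\top\succ0$. Put
\[
  \bar\vartheta_n=\frac1n\sum_{t=1}^n\vartheta_t,\qquad
  S_k=R\sum_{t=1}^k(\vartheta_t-\bar\vartheta_n),\qquad
  \widehat V_n=\frac1{n^2}\sum_{k=1}^nS_kS_k^\top .
\]
Then $\widehat V_n$ is invertible with probability tending to one, and
\[
  n(\bar\vartheta_n-\theta^\dagger)^\top R^\top\widehat V_n^{-1}
  R(\bar\vartheta_n-\theta^\dagger)
  \dto W(1)^\top\Bigl(\int_0^1\bar W(r)\bar W(r)^\top dr\Bigr)^{-1}W(1),
\]
where $W$ has dimension $d'$ and $\bar W(r)=W(r)-rW(1)$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

Up to a telescoping term, Markov sampling turns linear TD into a recursion with
martingale noise and mean coefficients $(\barA_\alpha,\barb_\alpha)$ in place of
$(\barA,\barb)$. This one fact explains the shifted target, the fixed-stepsize
covariance, and the return to additive noise as the stepsize vanishes.

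We have not reproved the auxiliary $L^p$ bounds in Theorems~1 and~2 of ZZS,
since the limit theorems do not require them. Our argument depends on linearity,
which makes \eqref{eq:H} independent of the iterate. It also uses bounded
updates and uniform ergodicity to solve \eqref{eq:H} in the supremum norm.
Nonlinear or unbounded updates would need a different construction.

\appendix

\section{Admissible Stepsizes}
\label{app:steps}

We check that $\alpha_{\mathrm{stab},p}\le\bar\alpha$ for $p>2$. The constants
in Appendix~A of ZZS are $K_Q=K$, $\eta_Q=2\lambda$, and $M_Q=2\tau K$, and
their block length is $m=\max\{1,\lceil2\tau K/\lambda\rceil\}$. By the
definition of their threshold, every $s\in(0,\alpha_{\mathrm{stab},p})$
satisfies
\[
  p(\delta-smK)+\{(1+\delta)^p-1-p\delta\}\le\frac{ps\lambda m}4,
  \qquad \delta=(1+sK)^m-1 .
\]
We have $\delta\ge smK$, and the expression in braces is at least $p\delta^2/2$.
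Hence $(smK)^2/2\le s\lambda m/4$, that is, $s\le\lambda/(2mK^2)$. Since
$K\ge\lambda$, we also have $2m\ge\max\{2,4\tau\}$. Thus $s\le\bar\alpha$.

\section{Proofs for a Fixed Stepsize}
\label{app:fixed}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Both $\theta_t-\theta^*$ and $\theta_t-\theta_t'$ solve
\[
  e_t=e_{t-1}+\alpha\{\zeta(Y_t)-A_te_{t-1}\},
\]
with $\zeta=\xi$ and $\zeta=0$, respectively. Put $\sigma=\norm\zeta_\infty$ and
\[
  G(y,u)=2\ip u{\U\zeta(y)-\U A(y)u},\qquad
  \Phi_t=|e_t|^2+\alpha G(Y_t,e_t).
\]
By \eqref{eq:poisson} and \eqref{eq:small},
\begin{equation}
  \bigl|\Phi_t-|e_t|^2\bigr|
  \le2\alpha\tau|e_t|(\sigma+K|e_t|)
  \le\tfrac34|e_t|^2+4\alpha^2\tau^2\sigma^2 .
  \label{eq:equiv}
\end{equation}

Write $u=e_{t-1}$, $v=\zeta(Y_t)-A_tu$, and $h=\sigma+K|u|$. Then
$e_t=u+\alpha v$ and $|v|\le h$. Since $\mu\zeta=0$, \eqref{eq:poisson} gives
\[
  \E[\,2\ip uv+G(Y_t,u)\mid\F_{t-1}]=G(Y_{t-1},u)-2\ip u{\barA u}.
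\]
Expanding the quadratic $G(y,\cdot)$ and using $\alpha K\le1/2$ gives
\[
  |G(y,u+\alpha v)-G(y,u)|
  \le2\alpha\tau|v|(\sigma+2K|u|+\alpha K|v|)\le5\alpha\tau h^2 .
\]
Together with $|e_t|^2=|u|^2+2\alpha\ip uv+\alpha^2|v|^2$, these yield
\begin{align*}
  \E[\Phi_t\mid\F_{t-1}]
  &\le\Phi_{t-1}-2\alpha\lambda|u|^2+\alpha^2(1+5\tau)h^2\\
  &\le\Phi_{t-1}-\tfrac18\alpha\lambda|u|^2+C\alpha^2\sigma^2\\
  &\le(1-\alpha\lambda/14)\Phi_{t-1}+C\alpha^2\sigma^2 .
\end{align*}
The second line uses $h^2\le\frac{15}{14}K^2|u|^2+15\sigma^2$ and the bound
$\alpha(1+5\tau)K^2\le\frac74\lambda$ from \eqref{eq:small}. The third uses
\eqref{eq:equiv}. Take expectations, iterate, and apply \eqref{eq:equiv} at
times $s$ and $t$ to obtain
\[
  \E|e_t|^2\le7e^{-\alpha\lambda(t-s)/14}\,\E|e_s|^2+C\alpha\sigma^2 .
\]
This proves \eqref{eq:moment} and \eqref{eq:forget}.

Let $\theta_t^{[m]}$ be the value at time $t$ of the solution started from $x$
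at time $t-m$. It is a fixed function of $(Y_t,\dots,Y_{t-m+1})$. The solutions
defining $\theta_t^{[m+1]}$ and $\theta_t^{[m]}$ differ at time $t-m$ by
$\alpha(b_{t-m}-A_{t-m}x)$. So \eqref{eq:forget} gives
\[
  \norm{\theta_t^{[m+1]}-\theta_t^{[m]}}_2\le C(1+|x|)e^{-c\alpha m}.
\]
These bounds are summable. Hence $\theta_t^{[m]}$ converges almost surely and in
$L^2$ to a limit of the form $F_\alpha(Y_t,Y_{t-1},\dots)$, which solves
\eqref{eq:td}. The limit is independent of $x$ by \eqref{eq:forget}. Letting
$s\to-\infty$ in \eqref{eq:moment} gives the first bound in
\eqref{eq:stationary}. Summing \eqref{eq:forget} with $s=0$ gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
On bounded matrix-valued functions, the linear map $\mathcal TH=\U(HA)$ has norm
at most $\tau K$. Since $\alpha\tau K\le1/4$, equation \eqref{eq:H} has the
unique solution
\begin{equation}
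  H=H_\alpha=\sum_{j\ge0}(-\alpha)^j\mathcal T^jI,
  \qquad\text{and}\qquad
  \norm{H-I}_\infty\le\tfrac43\alpha\tau K .
  \label{eq:series}
\end{equation}
By \eqref{eq:small}, it follows that $|\barA_\alpha-\barA|\le\lambda/3$. Also
$|I-\alpha\barA|^2\le1-2\alpha\lambda+\alpha^2K^2\le1-\frac32\alpha\lambda$.
Therefore
$|I-\alpha\barA_\alpha|\le1-\frac34\alpha\lambda+\frac13\alpha\lambda$, which
proves \eqref{eq:contract}.

Let $v_t=b_t-A_t\theta_{t-1}$. The definition \eqref{eq:U} of $\Delta_t$,
applied to $Hb$ and $HA$, gives
\[
  H(Y_t)v_t+\bigl\{\U(Hb)(Y_t)-\U(HA)(Y_t)\theta_{t-1}\bigr\}
  =\barb_\alpha-\barA_\alpha\theta_{t-1}+D_t+g_{t-1}.
\]
Since $\theta_{t-1}=\theta_t-\alpha v_t$, the expression in braces equals
$g_t+\alpha\,\U(HA)(Y_t)v_t$. By \eqref{eq:H}, the left-hand side is then
$v_t+g_t$. This is \eqref{eq:exact}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
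Take expectations in \eqref{eq:exact} along the stationary solution. The
left-hand side is $(\theta_t^{\alpha,\circ}-\theta_{t-1}^{\alpha,\circ})/\alpha$,
so $0=\barb_\alpha-\barA_\alpha\theta_\alpha$.

By \eqref{eq:series}, $\barA_\alpha$ and $\barb_\alpha$ are convergent power
series in $\alpha$ with constant terms $\barA$ and $\barb$. Because $\barA$ is
invertible, $\barA_\alpha^{-1}\barb_\alpha$ is analytic at zero. Thus
$\theta_\alpha=\theta^*+\sum_{j=1}^q\alpha^ju_j+O(\alpha^{q+1})$ for fixed
vectors $u_j$. The conditions \eqref{eq:rr} cancel these $q$ terms in
$\theta_{\RR,\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For any stationary square-integrable sequence $\{\eta_k\}$ and any
$\varepsilon>0$,
\[
  \Pr\Bigl(\max_{0\le k\le n}|\eta_k|>\varepsilon\sqrt n\Bigr)
  \le(n+1)\Pr(|\eta_0|>\varepsilon\sqrt n)\to0 .
\]
Apply this to $x_k$ and $g_k$ at each level. By \eqref{eq:sum}, the stacked
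partial sums differ from $\sum_{t=1}^kX_t$ by $o_p(\sqrt n)$, uniformly in
$k\le n$. The $X_t$ are square-integrable martingale differences for the common
filtration $\{\F_t\}$. They are stationary and ergodic, being a fixed function
of $(Y_t,Y_{t-1},\dots)$. So \eqref{eq:mfclt} gives the joint limit, and
multiplication by $B$ gives the RR limit.

By \eqref{eq:stationary}, deterministic starts change the partial sums by
$O_p(1)$, uniformly in $k$. This does not affect either limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Put $J=\barA\barA_\alpha^{-1}$ and $\chi_t=Jg_t^\alpha+\alpha^{-1}(J-I)x_t$. By
\eqref{eq:td}, $\chi_t$ is a square-integrable function of $Z_t$. Equations
\eqref{eq:td} and \eqref{eq:ar} give, in turn,
\[
  \phi(Z_t)=\alpha^{-1}(x_t-x_{t-1})+\barA x_{t-1}
  =JD_t^\alpha+\chi_{t-1}-\chi_t .
\]
Define $V(Z_t)=\phi(Z_t)+\chi_t$, so that $V(Z_t)=JD_t^\alpha+\chi_{t-1}$. Then
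$P_\alpha V(Z_{t-1})=\E[V(Z_t)\mid\F_{t-1}]=\chi_{t-1}$. Hence $V$ solves the
Poisson equation and has the stated increments.

The difference of two solutions, evaluated along $Z_t$, is a martingale with
constant second moment. Its increments therefore vanish almost surely.
\end{proof}

\section{Proofs for Horizon-Indexed Stepsizes and Inference}
\label{app:horizon}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Let $M_k=\sum_{t=1}^k\Delta_t\xi$. By \eqref{eq:mfclt},
$n^{-1/2}\barA^{-1}M_{\lfloor nr\rfloor}\dto\Omega_0^{1/2}W(r)$.

Fix a level $\ell$ and write $\alpha=a_\ell\alpha_n$. Then $\alpha\to0$ and
$n\alpha\to\infty$, and we take $n$ large enough that $\alpha\le\bar\alpha$.
With $x_t$ and $N_k$ as in \eqref{eq:ar}, we claim that
\begin{equation}
  \max_{k\le n}\Bigl|\sum_{t=1}^kx_t-\barA^{-1}M_k\Bigr|=o_p(\sqrt n).
  \label{eq:claim}
\end{equation}
We have $\barA_\alpha^{-1}\to\barA^{-1}$ and $\max_{k\le n}|M_k|=O_p(\sqrt n)$.
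In view of \eqref{eq:sum}, it suffices to show that $\max_{k\le n}|N_k-M_k|$ and
$\alpha^{-1}\max_{0\le k\le n}|x_k|$ are both $o_p(\sqrt n)$.

\emph{The noise.} By \eqref{eq:Dg},
\[
  D_t^\alpha-\Delta_t\xi
  =\Delta_t\{(H_\alpha-I)\xi\}
  -\Delta_t(H_\alpha A)\,(\theta_{t-1}^{\alpha,\circ}-\theta^*).
\]
These are martingale differences. By \eqref{eq:contract} and
\eqref{eq:stationary}, their $L^2$ norm is at most $C\sqrt\alpha$. Also
$|g_k^\alpha|\le C(1+|\theta_k^{\alpha,\circ}-\theta^*|)$, and bounding a
maximum by a sum gives
$\E\max_{0\le k\le n}|\theta_k^{\alpha,\circ}-\theta^*|^2\le Cn\alpha$. With
Doob's inequality, we obtain
\begin{equation}
  \E\max_{k\le n}|N_k-M_k|^2\le C(1+n\alpha)=o(n).
  \label{eq:noise}
\end{equation}

\emph{The boundary term.} Put $\Lambda=I-\alpha\barA_\alpha$, and let $N_i=0$
for $i\le0$. Solving \eqref{eq:ar} gives
\[
  \frac{x_k-\Lambda^kx_0}{\alpha}
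  =\sum_{t=1}^k\Lambda^{k-t}(N_t-N_{t-1})
  =\sum_{j\ge1}(\Lambda^{j-1}-\Lambda^j)(N_k-N_{k-j}).
\]
The second equality holds because the coefficient of $N_t-N_{t-1}$ on the right
is $\sum_{j>k-t}(\Lambda^{j-1}-\Lambda^j)=\Lambda^{k-t}$. From
$|I-\Lambda|\le C\alpha$ and \eqref{eq:contract}, we have
$\sum_{j>m}|\Lambda^{j-1}-\Lambda^j|\le Ce^{-c\alpha m}$ for every integer
$m\ge0$. Splitting the series at $m$ therefore gives
\[
  \frac1\alpha\max_{0\le k\le n}|x_k|
  \le\frac{|x_0|}\alpha
  +C\max_{k\le n,\,1\le j\le m}|N_k-N_{k-j}|
  +Ce^{-c\alpha m}\max_{k\le n}|N_k| .
\]
Choose $m=\lceil\sqrt{n/\alpha}\,\rceil$, so that $m/n\to0$ and
$\alpha m\to\infty$. By \eqref{eq:stationary}, the first term has $L^2$ norm at
most $C\alpha^{-1/2}=o(\sqrt n)$. By \eqref{eq:noise}, the process
$n^{-1/2}N_{\lfloor nr\rfloor}$ converges weakly to a continuous limit. Its
oscillation over intervals of length $m/n$ is thus $o_p(1)$, and its supremum is
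$O_p(1)$. So the other two terms are $o_p(\sqrt n)$ as well, which proves
\eqref{eq:claim}.

\emph{Combining the levels.} Multiply \eqref{eq:claim} by $w_\ell$ and sum over
$\ell$. Since $\sum_\ell w_\ell=1$, this gives \eqref{eq:horizon} with center
$\theta_{\RR,\alpha_n}$. By Corollary~\ref{cor:bias}, moving the center to
$\theta^*$ changes the normalized path by $O(\sqrt n\,\alpha_n^{q+1})=o(1)$. By
\eqref{eq:stationary}, deterministic starts change it by
$O_p\{1/(\alpha_n\sqrt n)\}$. Both bounds are uniform in $r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sn}]
The process
$W_n(r)=(R\Omega R^\top)^{-1/2}R\,n^{-1/2}
\sum_{t=1}^{\lfloor nr\rfloor}(\vartheta_t-\theta^\dagger)$
converges weakly to $W$. Put $\bar W_n(r)=W_n(r)-rW_n(1)$. The statistic equals
\[
  W_n(1)^\top
  \Bigl(\frac1n\sum_{k=1}^n\bar W_n(k/n)\bar W_n(k/n)^\top\Bigr)^{-1}W_n(1).
\]
Both claims follow from the continuous mapping theorem once
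$\int_0^1\bar W\bar W^\top dr$ is known to be almost surely invertible. On the
event that it is singular, the path $\bar W$ lies in a hyperplane through the
origin. The matrix $[\bar W(r_1),\dots,\bar W(r_{d'})]$ is then singular for
fixed $0<r_1<\dots<r_{d'}<1$. This has probability zero, because that matrix has
a density.
\end{proof}

\end{document}
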